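# On the estimation of third derivatives from small subsets of separated points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell bounds the error of quadratic interpolation at $m=\frac12(n+1)(n+2)$ points of $\mathcal R^n$, and he uses the bound to estimate third derivatives from $m+1$ function values at a time. We ask how much can be lost in this way, and how much is regained by taking $p$ values at a time, when the greatest distance between data points is $A$ times the least one. The worst loss is measured by an exponent of $A$, factors that depend only on $n$ and $p$ being ignored. The exponent is 3 if $p=m+1$ and $n\ge6$, and it is at most 2 if $p\ge2m$. For $p=\lfloor n^\alpha\rfloor$, where $\alpha>2$ is not an integer, it tends to $9/(3J+1-(-\frac12)^J)$ as $n\to\infty$, where $J=\lfloor\alpha\rfloor-1$. The same exponents compare the best prediction of a function value from $p-1$ other values with the best prediction from all the data.

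## 1. Introduction

Let $F(x)$, $x\in\mathcal R^n$, be a function with continuous third derivatives, of which only values can be calculated. We let $M(F)$ be the supremum of the moduli of its third derivatives along straight lines, parametrized by Euclidean length. If the quadratic polynomial $Q$ is defined by interpolation at $x_1,\ldots,x_m$, where $m=\frac12(n+1)(n+2)$, and if $\ell_1,\ldots,\ell_m$ are the Lagrange functions, then Theorem 2 of Powell (2001) gives

$$|Q(x)-F(x)|\le\tfrac16M(F)\sum_{j=1}^m|\ell_j(x)|\,\|x-x_j\|^3.\tag{1.1}$$

Powell reads this inequality in both directions. It bounds the error of the model, and it provides a lower bound on $M(F)$ whenever $F(x)$ is calculated. The greatest of these lower bounds takes the place of $M(F)$ in his trust region method.

We study how far both uses can be improved by involving more points. Let $f$ be a real function on a finite set $X\subset\mathcal R^n$ of at least two points, and define

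$$M(f,X)=\inf\{M(F):F=f\text{ on }X\},\qquad M_p(f,X)=\max_{Y\subset X,\ |Y|\le p}M(f,Y).\tag{1.2}$$

The first number is the best lower bound on $M(F)$ that the data justify. The second is the best one that can be found by examining $p$ values at a time, so Powell's estimate is at most $M_{m+1}(f,X)$.

Powell keeps his points apart by means of a radius $\Delta$, which falls from $10^{-1}$ to $10^{-8}$ in his experiments. Therefore we let $A$ be the ratio of the greatest to the least distance between points of $X$. We define $\theta(n,p)$ to be the infimum of the numbers $\theta\ge0$ such that

$$M(f,X)\le\kappa\,A^\theta M_p(f,X)\tag{1.3}$$

holds with a constant $\kappa$ that is independent of $X$ and $f$.

Section 2 collects some tools, and it explains why this exponent also governs the prediction of function values. In Section 3 we find that $\theta(n,p)=3$ for $m+1\le p\le n(n-1)$. Thus, if $n\ge6$, both uses of inequality (1.1) can lose a factor of order $A^3$, however the interpolation points are selected from the data.

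Our main result concerns the numbers

$$\theta_J=\frac{9}{3J+1-(-\frac12)^J},\qquad J=1,2,\ldots.\tag{1.4}$$

The examples of Section 4 show that $\theta(n,p)\ge\theta_J$ until $p$ reaches a multiple of $n^{J+2}$. We prove in Section 5 that any exponent greater than $\theta_J$ is achieved when $p$ is a sufficiently large multiple of $n^{J+1}$. Hence we obtain the limit

$$\lim_{n\to\infty}\theta(n,\lfloor n^\alpha\rfloor)=\theta_J,\qquad J+1<\alpha<J+2.\tag{1.5}$$

The first steps of this staircase are shown in Table 1.

| Number of points | $\theta(n,p)$ |
|---|---|
| $m+1\le p\le n(n-1)$ | $3$ |
| $2m\le p\le4\lfloor n/8\rfloor^3$ | $2$ |
| $p=\lfloor n^\alpha\rfloor$, $3<\alpha<4$ | tends to $4/3$ |
| $p=\lfloor n^\alpha\rfloor$, $4<\alpha<5$ | tends to $8/9$ |
| $p=\lfloor n^\alpha\rfloor$, $5<\alpha<6$ | tends to $16/23$ |

Table 1: The exponent of the worst loss

The closest earlier work is on Whitney's extension problem, where $A$ is unrestricted. Fefferman (2005) proved that inequality (1.3) holds with $\theta=0$ for some $p$ that depends only on $n$. Bierstone and Milman (2007) and Shvartsman (2008) showed that $p=2^m$ is enough. For second instead of third derivatives, the least such $p$ is $3\cdot2^{n-1}$ (see Brudnyi and Shvartsman, 2001). From this work I have taken the use of trees together with Helly's or Carathéodory's theorem, and the idea of building examples from nested, nearly degenerate groups of points. I know of no earlier determination of the loss when $p$ is only a power of $n$. In numerical analysis, Davydov and Schaback (2018) select points by minimizing bounds of the type (1.1), and Cao, Wen and Yuan (2022) derive sharp error bounds for linear interpolation at given points.

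## 2. Formulae that vanish on quadratic polynomials

The notations $\lesssim$, $\gtrsim$ and $\mathcal O$ hide constants that depend only on $n$ and on the parameters $J$ and $\eta$ of the later sections. In particular, by polarization, all third partial derivatives of $F$ are $\mathcal O(M(F))$.

A *formula* on $X$ is a functional $\lambda(F)=\sum_{y\in X}\lambda_yF(y)$. It *uses* the points whose weights $\lambda_y$ are nonzero. We put

$$\|\lambda\|=\sup\{\lambda(F):M(F)\le1\},\tag{2.1}$$

which is finite if and only if $\lambda$ vanishes on quadratic polynomials. Since $M(\cdot,X)$ is a seminorm, the Hahn–Banach theorem gives

$$M(f,X)=\sup\{\lambda(f):\lambda\text{ is a formula on }X,\ \|\lambda\|\le1\}.\tag{2.2}$$

For $x\notin Y$, let $E(x,Y)$ be the infimum of $\|\lambda\|$ over the formulae on $Y\cup\{x\}$ that have $\lambda_x=1$. Then $E(x,Y)M(F)$ is the best possible error bound for a linear prediction of $F(x)$ from values on $Y$. If $f$ is the *spike* that is one at $x$ and zero elsewhere, then equation (2.2) gives $M(f,Y\cup\{x\})=1/E(x,Y)$. Hence, when $E(x,X\setminus\{x\})$ is finite,

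$$\frac{M(f,X)}{M_p(f,X)}=\frac{\min\{E(x,Y):Y\subset X\setminus\{x\},\ |Y|\le p-1\}}{E(x,X\setminus\{x\})}.\tag{2.3}$$

Our upper bounds hold for all $f$, and our examples are spikes. Therefore every result applies also to the right hand side of equation (2.3).

We require two elementary lemmas.

**Lemma 1:** Let $\|\lambda\|\le1$, and let $T\subset X$ be at distance at least $r$ from $X\setminus T$. Then $|\sum_{y\in T}\lambda_y|\lesssim r^{-3}$. If also $T$ is within distance $\mathcal O(r)$ of a point $c$, and if $P$ is a monomial of degree $k\le2$, then

$$\Big|\sum_{y\in T}\lambda_yP(y-c)\Big|\lesssim r^{k-3}.\tag{2.4}$$

**Proof:** Mollify the indicator function of the $r/2$ neighbourhood of $T$ on the scale $r/4$. The result $\chi$ is one on $T$, it is zero at distance $r$ or more from $T$, and its derivatives of order $i\le 3$ are $\mathcal O(r^{-i})$. We apply $\lambda$ to $\chi$ and to $\chi P(\cdot-c)$. □

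**Lemma 2:** Let $W$ be a subspace of $\mathcal R^q$ of codimension at most $k$, and let $\mathbf 1$ be the vector of ones. Then $\mathbf 1$ is a convex combination of at most $2^q$ vectors $z\in[0,q]^q$, each of which satisfies $z-\mathbf 1\in W$ and has at most $k+1$ nonzero components.

**Proof:** Take the vertices of the polytope $\{z\ge0:z-\mathbf 1\in W,\ \sum_iz_i=q\}$. □

We also employ the following finiteness theorem of Fefferman (2005), in the form for seminorms that is given by Carruth, Frei-Pearson, Israel and Klartag (2020). *There is an integer $N$, depending only on $n$, such that $M(f,X)\lesssim M_N(f,X)$ for all $X$ and $f$.* They allow functions with Lipschitz second derivatives. This makes no difference for finite $X$, because one can mollify and then correct the values by small bumps.

Passing to a subset does not increase $A$, and inequality (1.3) is invariant under scaling. Hence, by equation (2.2), the bound $\theta(n,p)\le\theta$ follows from this property:

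> **(P)** If $|X|\le N$ and the least distance in $X$ is one, then every formula on $X$ with $\|\lambda\|\le1$ is a convex combination of formulae on $X$ that use at most $p$ points and have norm $\mathcal O(A^\theta)$.

## 3. The exponent of quadratic interpolation

Our first example has groups of four points close to a curve. Each complete group provides an accurate directional derivative, but a small subset cannot contain even two points of every group.

**Theorem 1:** If $n\ge6$ and $m+1\le p\le n(n-1)$, then $\theta(n,p)=3$.

**Proof:** In the setting of (P), Lemma 1 gives $|\lambda_y|\lesssim1$. We apply Lemma 2 to the space of vectors $z$ such that the weights $z_y\lambda_y$ annihilate quadratics. It expresses $\lambda$ as a convex combination of formulae that annihilate quadratics, use at most $m+1$ points, and have weights $\mathcal O(1)$. Taylor expansion about a point of $X$, as in Powell's proof of (1.1), shows that their norms are $\mathcal O(A^3)$. Thus $\theta(n,p)\le3$.

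For the converse, let $\psi(t)=(t,t^2,\ldots,t^n)$, and let $\mathcal I$ be the space of quadratics that vanish on this curve. The restrictions of quadratics to the curve are all the polynomials in $t$ of degree at most $2n$. Hence $\mathcal I$ has dimension $k=m-2n-1=\frac12n(n-1)$.

Any $n+1$ points of the curve are affinely independent, so the gradient of a nonzero member of $\mathcal I$ vanishes at no more than $n$ of its points. Therefore we can pick successively distinct numbers $t_i$ and vectors $d_i$, $i=1,\ldots,k$, such that the functionals

$$q\mapsto d_i^T\nabla q(\psi(t_i)),\qquad q\in\mathcal I,\tag{3.1}$$

are independent. Let $q_1,\ldots,q_k$ be the dual basis of $\mathcal I$, and fix a point $x$ at which no $q_i$ is zero. For small $\delta>0$, the set $X$ consists of $x$ and the $k$ groups

$$y_i=\psi(t_i)+\delta^3d_i,\quad\psi(t_i+\delta),\quad\psi(t_i+2\delta),\quad\psi(t_i+3\delta).\tag{3.2}$$

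Then $A$ is of order $1/\delta$. We let $f$ be the spike at $x$.

Let $Y\subset X$ have at most $2k$ points. We may suppose $x\in Y$, because otherwise $M(f,Y)=0$. Some group, the $i$-th say, has at most one point in $Y$. The functionals $q\mapsto\delta^{-3}q(y_l)$ on $\mathcal I$ tend to the functionals (3.1). Hence there is $\tilde q\in\mathcal I$ with $\tilde q(y_i)=\delta^3$ and $\tilde q(y_l)=0$, $l\ne i$, and $\tilde q$ tends to $q_i$ as $\delta\to0$. The quadratic $\tilde q/\tilde q(x)$ agrees with $f$ on $X$, except for an error $\mathcal O(\delta^3)$ at $y_i$. If $y_i\in Y$, then its distance from the rest of $Y$ is bounded away from zero, so a bump of fixed width removes the error. We deduce $M_{2k}(f,X)\lesssim\delta^3$.

It remains to show that $M(f,X)$ is bounded away from zero. Otherwise there are interpolants $F_\delta$ with $M(F_\delta)\to0$ for a sequence $\delta\to0$. Fix a ball whose interior contains $x$ and every $\psi(t_i)$. Let $G_\delta$ be $F_\delta$ divided by its greatest modulus on the ball, which is at least one. By Taylor's theorem, a subsequence of the functions $G_\delta$ converges on the ball, with derivatives up to third order, to a nonzero quadratic $q$.

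The three zeros of $G_\delta\circ\psi$ near $t_i$ give $q\circ\psi$ a triple zero at $t_i$, so $3k>2n$ implies $q\in\mathcal I$. Therefore $(G_\delta\circ\psi)'''$ tends to zero uniformly near $t_i$, and the same three zeros give $G_\delta(\psi(t_i))=o(\delta^3)$. Since $G_\delta(y_i)=0$, all the functionals (3.1) vanish at $q$, which contradicts $q\ne0$. □

## 4. Examples that defeat larger subsets

We fix an integer $J\ge1$. Both the examples and the upper bound depend on a large number $\gamma$ and on the lengths

$$R_0=1,\qquad R_j=\gamma^{\xi_j}R_{j-1},\qquad\xi_j=\tfrac13\big(1-(-\tfrac12)^{J+1-j}\big),\quad j=1,\ldots,J.\tag{4.1}$$

The exponents satisfy $\xi_j\ge\frac14$, $\xi_J=\frac12$ and $2\xi_j+\xi_{j+1}=1$, and their sum is $1/\theta_J$. Thus, with the convention $R_{J+1}=R_J$, we have

$$R_jR_{j+1}=\gamma R_{j-1}^2,\quad j=1,\ldots,J,\qquad\text{and}\qquad\gamma=R_J^{\,\theta_J}.\tag{4.2}$$

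Let $b=\lfloor n/(4J+4)\rfloor$ be positive, and put $a=2b$. We take a tree whose leaves have level $0$ and whose root has level $J+1$. Every node that is not a leaf has $(a+1)^2$ children. To each node $B$ other than the root we attach vectors $d_B,g_B\in\mathcal R^a$, independent of $\gamma$, with the following properties.

1. The vectors $d_B$ are distinct, any $a$ of the vectors $g_B$ are independent, and any $a^2$ of the matrices $d_Bg_B^T$ are independent.
2. As $B$ runs through the children of a node, the matrices $\binom1{d_B}\binom1{g_B}^T$ form a basis of the $(a+1)\times(a+1)$ matrices.
3. Let $\mathcal H$ be a set of fewer than $b$ children of a node. Let $\mathcal B$ be a set of fewer than $b^2$ of its grandchildren, none having a parent in $\mathcal H$, and fewer than $b$ having any one parent. Then the matrices $d_Cg_B^T$, where $B\in\mathcal B$ and $C$ is the parent of $B$, together with the matrices $d_Ce_i^T$, where $C\in\mathcal H$ and $1\le i\le a$, are independent.

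Here the $e_i$ are coordinate vectors. These are finitely many rank conditions on matrices with polynomial entries. They can be satisfied together if each can be satisfied separately, which is clear for properties 1 and 2.

For property 3, give each member of $\mathcal H$ a box of its own. Put the other children into further boxes in turn, opening a new box when the number of their children in $\mathcal B$ would exceed $a$. A closed box accounts for more than $b$ members of $\mathcal B$, so fewer than $a$ boxes are used altogether. We set $d_C=e_i$ in the $i$-th box, and within each box we let the $g_B$, $B\in\mathcal B$, be different coordinate vectors. The matrices in question are then independent.

We divide $2a(J+1)\le n$ of the variables into blocks $u=(u^{(0)},\ldots,u^{(J)})$ and $v=(v^{(0)},\ldots,v^{(J)})$, each block having length $a$. Any other variables are zero. If a leaf $L=B_0$ has the ancestors $B_1,\ldots,B_J$ below the root, we define

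$$u_L^{(j)}=R_j\,d_{B_j},\qquad v_L^{(j)}=R_j^{-2}g_{B_j},\qquad j=0,\ldots,J.\tag{4.3}$$

The set $X$ contains the points $(u_L,\pm v_L)$ for every leaf. It has two more points $x^\pm$, whose only nonzero block is $v^{(J)}=\pm R_Je_1$. We let $f$ be the spike at $x^+$.

For a node $B$ of level $j$, let $u_B$ be obtained from $u_L$, where $L$ is any leaf under $B$, by setting the blocks $0,\ldots,j-1$ to zero. If $1\le j\le J$, then the points under $B$ are within distance $\mathcal O(R_{j-1})$ of $(u_B,0)$, and their distance from the rest of $X$ is $\gtrsim R_j$. The least distance in $X$ is of order one, and $A$ is of order $R_J$.

**Theorem 2:** If $J\ge1$ and $1\le p\le4\lfloor n/(4J+4)\rfloor^{J+2}$, then, for large $\gamma$, these data satisfy

$$M(f,X)\gtrsim R_J^{-3}\qquad\text{and}\qquad M_p(f,X)\lesssim\gamma^{-1}R_J^{-3}.\tag{4.4}$$

Therefore $\theta(n,p)\ge\theta_J$.

**Proof:** By property 2, there are numbers $\omega_B$ such that the sums over the children of each node satisfy

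$$\sum\omega_B=1,\qquad\sum\omega_Bd_B=0,\qquad\sum\omega_Bd_Bg_B^T=0,\qquad\sum\omega_Bg_B=0,\tag{4.5}$$

except that the last sum is $e_1$ for the children of the root. Let $\Lambda_L=\omega_{B_0}\cdots\omega_{B_J}$, and consider the formula

$$\lambda(F)=R_J^{-3}\big[F(x^+)-F(x^-)\big]-\sum_L\Lambda_L\big[F(u_L,v_L)-F(u_L,-v_L)\big].\tag{4.6}$$

Let $M(F)\le1$, and let $\Phi_j(u)$ be the gradient of $F$ with respect to $v^{(j)}$ at $(u,0)$. Second order terms cancel in central differences, so

$$\tfrac12\lambda(F)=R_J^{-2}e_1^T\Phi_J(0)-\sum_{j=0}^JR_j^{-2}\sum_L\Lambda_L\,g_{B_j}^T\Phi_j(u_L)+\mathcal O(1).\tag{4.7}$$

In the $j$-th inner sum we group the leaves by their ancestor $C$ of level $j+1$, and we replace $\Phi_j$ by its linear Taylor polynomial at $u_C$. Since $\|u_L-u_C\|\lesssim R_j$, expression (4.7) changes by $\mathcal O(1)$. The first two equations (4.5) then allow the leaves under each child $B$ of $C$ to be combined into one term at $u_B$. The last two equations show that the group sums to zero if $j<J$, and to $e_1^T\Phi_J(0)$ if $j=J$. Hence $\|\lambda\|\lesssim1$. As $\lambda(f)=R_J^{-3}$, the first inequality (4.4) is true.

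Now let $\nu$ be a formula on $X$ that uses at most $p$ points and has $\|\nu\|\le1$. For a leaf $L$, let $w_L$ be the weight of $\nu$ at $(u_L,v_L)$ minus its weight at $(u_L,-v_L)$. For any node $B$, let $w_B$ be the sum of $w_L$ over the leaves under $B$.

Let $D$ have level $j+1$, where $1\le j\le J-1$. We apply Lemma 1 to the points under $D$, with centre $(u_D,0)$, the monomials being the entries of $u^{(j)}v^{(j-1)T}$. Summing over the children $C$ of $D$ and their children $B$, we find

$$\Big\|\sum_C\sum_Bw_B\,d_Cg_B^T\Big\|\lesssim\frac{R_{j-1}^2}{R_jR_{j+1}}=\gamma^{-1}.\tag{4.8}$$

Similarly, if $C$ has level $J$ and $B$ runs through its children, then the entries of $v^{(J-1)}$ give

$$\Big\|\sum_Bw_B\,g_B\Big\|\lesssim\frac{R_{J-1}^2}{R_J^2}=\gamma^{-1}.\tag{4.9}$$

We call a node of level $j$ *heavy* if $\nu$ uses at least $b^j$ points under it, and *light* otherwise. A light node has fewer than $b$ heavy children and fewer than $b^2$ heavy grandchildren. We call $B$ *negligible* if $|w_B|\lesssim\gamma^{-1}$.

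We claim that a light node $C$ of level $j\le J-1$ is negligible if its parent $D$ is light. This holds for $j=0$, because $w_C=0$. For $j\ge1$, consider inequality (4.8) for $D$. By induction, the terms of the light grandchildren with light parents are $\mathcal O(\gamma^{-1})$, and we remove them. We apply property 3, where $\mathcal H$ contains the heavy children of $D$, and $\mathcal B$ contains the heavy grandchildren with light parents. It shows that every member of $\mathcal B$ is negligible. The constants are uniform, because there are finitely many choices of $\mathcal H$ and $\mathcal B$. Thus all the children of $C$ are negligible, and so is $C$, which proves the claim.

If $C$ is a light node of level $J$, then its light children are negligible by the claim. Its heavy children are negligible by inequality (4.9) and property 1. Hence $C$ is negligible.

Because $\nu$ annihilates the entries of $u^{(J)}v^{(J)T}$, the sum of $w_Cd_Cg_C^T$ over all nodes of level $J$ is zero. At most $p/b^J\le a^2$ of these nodes are heavy, so property 1 shows that they are negligible too.

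Finally, let $\nu^\pm$ be the weights at $x^\pm$. The formula $\nu$ annihilates the first component of $v^{(J)}$ and its square, and all its weights are $\mathcal O(1)$ by Lemma 1. Therefore

$$R_J\,|\nu^+-\nu^-|\lesssim R_J^{-2}\gamma^{-1}\qquad\text{and}\qquad R_J^2\,|\nu^++\nu^-|\lesssim R_J^{-4}.\tag{4.10}$$

Since $R_J^3\ge\gamma$, we obtain $|\nu(f)|=|\nu^+|\lesssim\gamma^{-1}R_J^{-3}$. By equation (2.2), this is the second inequality (4.4). The last assertion follows because $\gamma=R_J^{\,\theta_J}$ is of order $A^{\theta_J}$. □

## 5. A matching upper bound

We are going to establish property (P) by splitting a formula at each of the lengths (4.1). Preserving its first moments on a cluster of points multiplies the number of points by about $n$, while preserving its second moments would multiply it by about $n^2$. We avoid the larger factor by letting neighbouring clusters share a few terms that correct their second moments.

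Let $0<\eta\le\frac14$, and put

$$K=\gamma^\eta,\qquad s=2n/\eta.\tag{5.1}$$

Suppose that, for each $C$ in a family of $\mathcal O(1)$ indices, we have linear maps $U_C$ and $V_C$ on a coordinate space of dimension $\mathcal O(1)$. The values of $U_C$ are in $\mathcal R^n$. Those of $V_C$ are symmetric $n\times n$ matrices with the Frobenius norm, and $\|V_C\|\lesssim\gamma$. A *batch* $\beta$ is an index $C$ together with at most $2n$ of its coordinates. We let $Z_\beta$ be the space of vectors in $\ker U_C$ whose other coordinates are zero, and we let $V_\beta$ be the restriction of $V_C$ to $Z_\beta$.

**Lemma 3:** If $\gamma$ is sufficiently large, one can choose at most $s$ batches with the following property. For every $C$, there is a subspace $W_C\subset\ker U_C$, of codimension at most $2n-1$ in the coordinate space, and there are linear maps $z\mapsto z_\beta$ from $W_C$ to the chosen spaces $Z_\beta$, such that

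$$\|z_\beta\|\lesssim K\|z\|\qquad\text{and}\qquad\Big\|V_Cz-\sum_\beta V_\beta z_\beta\Big\|\lesssim K\|z\|,\qquad z\in W_C.\tag{5.2}$$

**Proof:** Let $\Omega=I+\sum V_\beta V_\beta^*$, the sum being over the batches chosen so far. Starting with none, we add a new batch as long as there is one that multiplies $\det\Omega$ by at least $K^{2n}$. There are only $\mathcal O(1)$ batches, so the eigenvalues of $\Omega$ are $\mathcal O(\gamma^2)$, and $\det\Omega\le\gamma^{3n^2}$ for large $\gamma$. Hence at most $3n/(2\eta)\le s$ batches are chosen.

At termination, the $n$-th greatest singular value of $\Omega^{-1/2}V_\beta$ is at most $K$ for every batch, missing singular values being regarded as zero. Indeed, for a chosen batch all the singular values $\sigma_i$ are at most one, and any other batch would multiply the determinant by $\prod(1+\sigma_i^2)$.

Fix $C$, and let $\zeta$ be the $n$-th singular value of the restriction of $\Omega^{-1/2}V_C$ to $\ker U_C$. We show that $\zeta\lesssim K$. If $\zeta>0$, let $\Pi$ be the orthogonal projection onto the span of the $n$ leading left singular vectors. The matrix of the map

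$$z\mapsto(U_Cz,\ \Pi\,\Omega^{-1/2}V_Cz)\tag{5.3}$$

has rank at most $2n$. Among its columns we pick a basis of the column space that has the greatest volume, which defines a batch $\beta$. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Thus each $z\in\ker U_C$ has the same image under (5.3) as some $z'\in Z_\beta$ with $\|z'\|\lesssim\|z\|$. It follows that the image of the unit ball under $\Pi\,\Omega^{-1/2}V_\beta$ contains an $n$-dimensional ball of radius $\gtrsim\zeta$. Therefore $\zeta\lesssim K$.

Consequently $\ker U_C$ has a subspace $W_C$, of codimension at most $n-1$ in $\ker U_C$, on which $y=V_Cz$ satisfies $\|\Omega^{-1/2}y\|\lesssim K\|z\|$. We put $z_\beta=V_\beta^*\Omega^{-1}y$. Then the identities

$$y-\sum_\beta V_\beta z_\beta=\Omega^{-1}y,\qquad\|\Omega^{-1}y\|^2+\sum_\beta\|z_\beta\|^2=\|\Omega^{-1/2}y\|^2\tag{5.4}$$

give the bounds (5.2). □

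Next we introduce the moments of a formula $\mu$ whose weights sum to zero. For a base point $c$, we define

$$U(\mu)=\sum_y\mu_y(y-c),\qquad V_c(\mu)=\sum_y\mu_y(y-c)(y-c)^T,\qquad\rho_c(\mu)=\sup_{M(F)\le1}\mu(F-T_cF),\tag{5.5}$$

where $T_cF$ is the quadratic Taylor polynomial of $F$ at $c$. The first moment $U(\mu)$ is independent of $c$. If $\|c'-c\|\le r$, then

$$\|V_{c'}(\mu)-V_c(\mu)\|\lesssim r\|U(\mu)\|,\qquad\rho_{c'}(\mu)\lesssim\rho_c(\mu)+r^2\|U(\mu)\|+r\|V_c(\mu)\|.\tag{5.6}$$

The second bound holds because $T_cF-T_{c'}F$ is a quadratic whose gradient at $c$ is $\mathcal O(r^2)$ and whose second derivatives are $\mathcal O(r)$. If both moments vanish, then $\|\mu\|=\rho_c(\mu)$.

**Theorem 3:** Let $J\ge1$ and $0<\eta\le\frac14$. If $p\ge2n(3n/\eta)^J$, then

$$\theta(n,p)\le\big(1+(J-1)\eta\big)\,\theta_J.\tag{5.7}$$

Further, $\theta(n,p)\le2$ holds for $p\ge2m$.

**Proof:** Let $X$ and $\lambda$ be as in (P). We choose $\gamma$ so that $R_J=\kappa_0A$, where the constant $\kappa_0>1$ is large enough for the applications of Lemma 3 below.

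Take a spanning tree of $X$ of least total length. Deleting an edge of length $r$ leaves two parts that are at least $r$ apart, since otherwise the tree could be shortened. The weights of $\lambda$ sum to zero, so $\lambda$ is the sum over the edges $\{y,y'\}$ of the *differences* $\phi\,[F(y)-F(y')]$, where $\phi$ is the total weight of the part that contains $y$. Lemma 1 gives $|\phi|\lesssim r^{-3}$.

The *clusters* of level $j$ are the components that remain when all edges of length at least $R_j$ are deleted. They have diameter $\mathcal O(R_j)$, because $|X|\le N$, and they are at least $R_j$ apart. The clusters of level $0$ are single points, and $X$ is the only cluster of level $J$. The *children* of a cluster are the clusters of the previous level that it contains.

Each cluster $C$ of level $j$ is given a base point $c\in C$, and we let $\lambda_C$ be the sum of the differences within $C$. The weights of $\lambda_C$ differ from those of $\lambda$ on $C$ by $\mathcal O(R_j^{-3})$, due to the deleted edges. Hence Lemma 1 implies

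$$\|U(\lambda_C)\|\lesssim R_j^{-2},\qquad\|V_c(\lambda_C)\|\lesssim R_j^{-1}.\tag{5.8}$$

Put $p_j=2(2n+s)^j$. We prove two statements by induction for $j=0,\ldots,J-1$.

**(a)** For every cluster $C$ of level $j$, the formula $\lambda_C$ is a sum of $\mathcal O(1)$ formulae $\mu$ on $X$, called its *pieces*. The weights of each piece sum to zero, and

$$\|U(\mu)\|\lesssim R_j^{-2},\qquad\|V_c(\mu)\|\lesssim K/R_j,\qquad\rho_c(\mu)\lesssim K^j\gamma.\tag{5.9}$$

**(b)** Every cluster $D$ of level $j+1$ has a set $S_D$ of at most $sp_j$ points, such that each piece of each child of $D$ uses at most $p_j$ points outside $S_D$.

For $j=0$ there are no pieces, and the sets $S_D$ are empty.

Suppose that the statements hold at level $j-1$, where $1\le j\le J$, and let $C$ have level $j$. The *terms* of $C$ are the pieces of its children and the differences within $C$ whose edges have length at least $R_{j-1}$. We denote them by $\mu_i$, and we write $\mu[z]=\sum z_i\mu_i$, so $\mu[\mathbf 1]=\lambda_C$.

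Each of these differences, with one of its ends as base point, satisfies the bounds (5.9) of level $j-1$. We move all the base points to $c$. By expressions (5.6) and (4.2), and by $K\le R_j/R_{j-1}$, every term satisfies

$$\|V_c(\mu_i)\|\lesssim R_j/R_{j-1}^2=\gamma/R_{j+1},\qquad\rho_c(\mu_i)\lesssim K^{j-1}\gamma.\tag{5.10}$$

Moreover, by (b), any $k$ terms of $C$ use at most $(k+s)p_{j-1}$ points altogether.

Suppose first that $j<J$, and fix a cluster $D$ of level $j+1$. We apply Lemma 3 to its children, with

$$U_Cz=U(\mu[z]),\qquad V_Cz=R_jV_c(\mu[z]).\tag{5.11}$$

Inequality (5.10) provides the condition $\|V_C\|\lesssim\gamma$. Let $S_D$ contain the points that are used by the terms of the chosen batches. Then $|S_D|\le s(2n+s)p_{j-1}=sp_j$.

For each child $C$, Lemma 2 with $W=W_C$ gives a convex combination $\mathbf 1=\sum t_zz$, in which every $z$ is $\mathcal O(1)$ and has at most $2n$ nonzero components. Let $\pi_{z,\beta}$ be the combination of the terms of the chosen batch $\beta$ that has the coefficients $(z-\mathbf 1)_\beta$. We define the pieces of $C$ to be the formulae

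$$t_z\Big(\mu[z]-\sum_\beta\pi_{z,\beta}\Big).\tag{5.12}$$

Their sum is $\lambda_C$, because $\pi_{z,\beta}$ is linear in $z-\mathbf 1$ and $\sum t_z(z-\mathbf 1)=0$. Statement (b) holds, because $\mu[z]$ uses at most $p_j$ points and each $\pi_{z,\beta}$ uses only points of $S_D$.

We check the bounds (5.9). The first moment of $\pi_{z,\beta}$ is zero, so its second moment is independent of the base point. Thus the bracket in expression (5.12) has the same first moment as $\lambda_C$, and by (5.2) its second moment differs from that of $\lambda_C$ by $\mathcal O(K/R_j)$. The first two bounds now follow from (5.8).

The coefficients of $\pi_{z,\beta}$ are $\mathcal O(K)$. Hence, by (5.10), its second moment is $\mathcal O(K\gamma/R_{j+1})$, and its value of $\rho$ at the base point of its own cluster is $\mathcal O(K^j\gamma)$. That point is within $\mathcal O(R_{j+1})$ of $c$, so (5.6) gives $\rho_c(\pi_{z,\beta})\lesssim K^j\gamma+K\gamma$. Together with the bound (5.10) for the terms of $\mu[z]$, this proves the third bound, and the induction is complete.

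Finally, let $j=J$, so that $C=X$ and $\mu[\mathbf 1]=\lambda$. The vectors $z$ for which both moments of $\mu[z]$ vanish form a space of codimension at most $m-1$ that contains $\mathbf 1$. By Lemma 2, $\lambda$ is a convex combination of formulae $\mu[z]$ that annihilate quadratics and involve at most $m$ terms, with coefficients $\mathcal O(1)$. By (5.10), their norms are $\mathcal O(K^{J-1}\gamma)$, which is $\mathcal O(A^\theta)$ when $\theta$ is the right hand side of (5.7). The number of points that each one uses is at most

$$(m+s)\,p_{J-1}=2(m+s)(2n+s)^{J-1}\le2n(3n/\eta)^J,\tag{5.13}$$

because $m+s\le3n^2/\eta$ and $2n+s\le3n/\eta$. Thus property (P) holds. If $J=1$, then every term is a difference, so only $2m$ points are used, and the exponent is $\theta_1=2$. □

If $J+1<\alpha<J+2$ and $\eta$ is fixed, then $p=\lfloor n^\alpha\rfloor$ satisfies the conditions of Theorems 2 and 3 for all large $n$. Letting $n\to\infty$ and then $\eta\to0$, we obtain the limit (1.5). The second row of Table 1 is the case $J=1$ of these two theorems.

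These results are about worst cases, and the constants, which depend on $n$, may be large. It is not claimed that a trust region method would generate the points of the examples. Further, the lower bounds apply to estimates that can be justified by $p$ function values, and not to procedures that treat all the data together, such as that of Fefferman and Klartag (2009). Within these limits, doubling the number of points in Powell's test lowers the exponent from three to at most two, but no further reduction is possible until the number of points is of order $n^3$.
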